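# Sparsity versus Slice Rank in Tensor Processes Built from Completely Random Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tillinghast and Zhe (2021) proved that a $K$-mode tensor sampled from products of Gamma processes on $[0,\alpha]$ has density tending to zero. We determine how much sparser a change of prior can make the tensor before it degenerates. We allow any finite sum of products of homogeneous completely random measures, independent across modes, with no moment or regularity assumptions. Suppose the smallest set of nodes meeting every entry is asymptotically at least a fraction $\kappa>0$ of the longest side. (When the entry values have a joint density, the size of this set is the slice rank.) Then almost surely the density is at least $(\log\alpha)^{-K(1+\log_K(1/\kappa))-o(1)}$. If the entries contain an asymptotically full diagonal, the density is at least $(\log\alpha)^{-K/(K-1)-o(1)}$. Both exponents are attained. The Gamma process attains the first with $\kappa=1$, so its exponent is optimal among these priors at asymptotically full slice rank. With infinitely many components, both bounds fail.

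## 1 Sparse Tensor Models

### 1.1 Completely Random Measures and Tensor Processes

A homogeneous completely random measure (CRM) with $R$ components (Kingman, 1967, 1993) comes from a Poisson point process (PPP) $\{(\theta_i,w_i)\}$ on $\mathbb R_+\times(\mathbb R_+^R\setminus\{0\})$ with mean measure $d\theta\,\rho(dw)$. Its $r$th component is $\sum_i w_{i,r}\delta_{\theta_i}$. We write $|w|$ for the sum of the coordinates of $w$. The Lévy measure $\rho$ satisfies $\int\min(1,|w|)\,\rho(dw)<\infty$.

Fix $K\ge2$ and $R<\infty$. For each mode $k$, take such a CRM $(W_{k,1},\dots,W_{k,R})$ with Lévy measure $\rho_k$ and no identically zero component. Its atoms are the *nodes* of mode $k$, and different modes are independent. Sample

$$T\sim \mathrm{PPP}\Big(\sum_{r=1}^R W_{1,r}\times\cdots\times W_{K,r}\Big).\tag{1}$$

Thus a tuple of nodes with weights $w^1,\dots,w^K$ receives a Poisson number of points, with mean $\sum_r\prod_k w^k_r\le\prod_k|w^k|$.

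The *entries* at size $\alpha$ are the distinct points of $T$ in $[0,\alpha]^K$. A node is *active* if it lies in an entry. Let $N^\alpha$ count the entries and $M_k^\alpha$ the active nodes of mode $k$. The longest side and the density are

$$M^\alpha=\max_k M_k^\alpha,\qquad d^\alpha=\frac{N^\alpha}{\prod_k M_k^\alpha}.$$

The *Gamma tensor process* is the case $R=1$, $\rho_k(dw)=w^{-1}e^{-w}dw$. Tillinghast and Zhe (2021, Lemma 3.1) proved that $d^\alpha\to0$ a.s. for this process. Their Corollary 3.1.1 covers the superposition of $R$ independent copies, which is (1) with each $\rho_k$ supported on the coordinate axes. Model (1) also includes the hierarchical Gamma processes of Tillinghast et al. (2022). Using locations in $[0,\alpha]^p$ amounts to replacing $\alpha$ by $\alpha^p$.

For the Gamma process, Wang et al. (2022) showed that, with high probability, $d^\alpha$ lies between constant multiples of $(\log\alpha)^{-K-1}e^{-C(\log\alpha)^{1/K}}$ and $(\log\alpha)^{-K}$. For graphs, other Lévy measures give polynomial decay (Caron and Fox, 2017; Caron et al., 2023). It is therefore natural to seek a faster rate by changing the $\rho_k$. We will find the cost of doing so.

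### 1.2 Covers, Diagonals and Slice Rank

A *cover* is a set of nodes, from any of the modes, that meets every entry. A *diagonal* is a set of entries no two of which share a node. Let $\tau^\alpha$ be the smallest size of a cover and $\Delta^\alpha$ the largest size of a diagonal. Both are nondecreasing in $\alpha$, and

$$\Delta^\alpha\le\tau^\alpha\le\min_kM_k^\alpha,\qquad d^\alpha\le \tau^\alpha/\min_k M_k^\alpha .$$

So a tensor with comparable sides and $\tau^\alpha=o(M^\alpha)$ is sparse for a trivial reason: deleting a vanishing fraction of its nodes leaves it empty.

The cover number is also a rank. Assign real values to the entries, put zeros elsewhere, and view the result as a multilinear form $Y(x_1,\dots,x_K)$. Its *slice rank* is the least number of terms needed to write $Y$ as a sum of products of a linear form in one $x_k$ and a multilinear form in the others.

**Lemma 1.1.** *For any finite set $S$ of entries, the slice rank is at most the cover number $\tau$. Equality holds for Lebesgue-almost every choice of values.*

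Equality therefore holds a.s. when the values include independent Gaussian noise. The case $K=2$ is the Frobenius–König theorem, and Sawin and Tao (2016) proved equality when $S$ is an antichain. The proof below uses the geometric rank of Kopparty et al. (2023).

*Proof.* Grouping the entries by a covering node gives the inequality.

For equality, let $Z(Y)=\{x=(x_2,\dots,x_K)\in\mathbb C^n: Y(\cdot,x)=0\}$, where $n$ is the total dimension of modes $2,\dots,K$. In a decomposition with $p$ terms, each term has a homogeneous factor not involving $x_1$. The common zeros of these factors lie in $Z(Y)$, so $\dim Z(Y)\ge n-p$.

Now split $\{(Y,x)\in\mathbb C^S\times\mathbb C^n:x\in Z(Y)\}$ according to the set $A$ of zero coordinates of $x$. Let $B$ be the set of mode-1 nodes lying in an entry that avoids $A$. Then $A\cup B$ is a cover. For fixed $x$, the condition $x\in Z(Y)$ consists of $|B|$ nontrivial linear equations in disjoint sets of coordinates of $Y$. Each piece thus has dimension $n-|A|+|S|-|B|\le n+|S|-\tau$.

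By the fiber dimension theorem, $\dim Z(Y)\le n-\tau$ outside a proper algebraic subset of $\mathbb C^S$. That subset meets $\mathbb R^S$ in a null set, and outside it $p\ge\tau$. ∎

## 2 Limits of Sparsity

For $\beta>0$, consider random variables $X_1,\dots,X_K$, arbitrarily dependent, each with distribution function $x^\beta$ on $[0,1]$. Let $h(\beta)$ be the least $h$ for which some such family has $\sum_kX_k\le h$ a.s. The minimum exists by weak compactness. Define

$$a(\beta)=\min\{1,K^{1-\beta}\},\qquad b(\beta)=h(\beta)^{-\beta}.$$

We show after Lemma 2.5 that $b(\beta)=1$ exactly when $\beta\le1/(K-1)$, and that

$$b(\beta)=\Big(\frac{1+\beta}{K\beta}\Big)^{\beta}\qquad\text{for }\ \frac1{K-1}\le\beta\le K-1.\tag{2}$$

**Theorem 2.1.** *Fix $\beta>0$ and any model (1). Almost surely, if $\liminf_{\alpha\to\infty}(\log\alpha)^{K\beta}d^\alpha=0$, then*

$$\liminf_{\alpha\to\infty}\frac{\tau^\alpha}{M^\alpha}\le a(\beta)\qquad\text{and}\qquad\liminf_{\alpha\to\infty}\frac{\Delta^\alpha}{M^\alpha}\le b(\beta).$$

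**Corollary 2.1.1.** *In any model (1), the following hold almost surely.*

1. *If $\liminf\tau^\alpha/M^\alpha\ge\kappa>0$, then $d^\alpha\ge(\log\alpha)^{-K(1+\log_K(1/\kappa))-o(1)}$.*
2. *If $\Delta^\alpha/M^\alpha\to1$, then $d^\alpha\ge(\log\alpha)^{-K/(K-1)-o(1)}$.*

In particular, polynomial sparsity forces $\liminf\tau^\alpha/M^\alpha=0$. By Lemma 1.1, the same is then true of the slice rank, whatever the entry values are.

**Theorem 2.2.** *Let $R=1$ and $\rho_k=\rho$ for all $k$. Suppose $\int w\,\rho(dw)<\infty$ and $G(s)=\rho([e^{-s},\infty))$ is regularly varying at infinity with index $\beta>0$. Then almost surely*

$$d^\alpha\asymp G(\log\alpha)^{-K},\qquad \tau^\alpha/M^\alpha\to a(\beta),\qquad\Delta^\alpha/M^\alpha\to b(\beta).$$

The choice $G(s)=s^\beta\log(e+s)$, $s\ge0$, shows that both bounds in Theorem 2.1 are sharp for every $\beta$. It also shows that the $o(1)$ terms in the corollary are needed. The choice $G(s)=s^\beta$ attains the exponents in the corollary. If the rank approaches $M^\alpha$ at a logarithmic rate, the $o(1)$ can be removed, and the Gamma process is optimal up to a constant factor.

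**Theorem 2.3.**

1. *For the Gamma tensor process, or a superposition of $R$ independent copies, almost surely*
$$d^\alpha\asymp(\log\alpha)^{-K},\qquad \Delta^\alpha/M^\alpha\to2/K,\qquad M^\alpha-\tau^\alpha=O(\alpha)=O(M^\alpha/\log\alpha).$$
2. *In any model (1), almost surely, if $M^\alpha-\tau^\alpha=O(M^\alpha/(\log\alpha)^\delta)$ for some $\delta>0$, then $\liminf(\log\alpha)^Kd^\alpha>0$.*

The assumption $R<\infty$ cannot be dropped.

**Proposition 2.4.** *Let the $W_{k,r}$, $r\ge1$, be independent Gamma processes. Let $\lambda_r=1/(r\log^2(r+1))$ and $T\sim\mathrm{PPP}(\sum_{r\ge1}\lambda_rW_{1,r}\times\cdots\times W_{K,r})$. Then almost surely $\Delta^\alpha/M^\alpha\to1$ and $d^\alpha=\alpha^{-K(K-1)+o(1)}$.*

We know of no earlier results on covers or diagonals of these processes, but several ideas below are borrowed.

- Counting active nodes by Poisson marking follows Caron and Fox (2017) and Tillinghast and Zhe (2021).
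- A threshold on the sum of logarithmic weights also underlies Janson's (2018) half-graph limit for Dirichlet weights.
- Hypergraphs defined by sums of vertex levels appear in Aharoni et al. (1996), on the sharpness of Lovász's factor $K/2$ for covers.
- Our choice of scales is the Pólya peak method (Bingham et al., 1987).
- The final iteration resembles the approximate subadditivity of de Bruijn and Erdős (1952).

### 2.1 Preliminary Lemmas

Besides the Campbell and marking theorems (Kingman, 1993), we use the following result.

**Lemma 2.5 (Complete Mixability (Wang and Wang, 2011)).** *Suppose a law has support $[0,1]$, a monotone density there, and mean in $[1/K,1-1/K]$. Then there are $K$ random variables with this law whose sum is constant.*

Considering the supremum of $X_1$ and the mean of the sum gives $h(\beta)\ge\max\{1,K\beta/(1+\beta)\}$. Lemma 2.5 gives equality for $1/(K-1)\le\beta\le K-1$, which proves (2). For smaller $\beta$, raise the variables for $\beta=1/(K-1)$ to a power greater than one. This gives $h(\beta)=1$.

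**Conventions.** From now on, nodes are those located in $[0,\alpha]$, active or not. An event holds *w.h.p.* if it fails with probability $O(\alpha^{-c})$ for some $c>0$. A deterministic sequence is *fast* if $\sum_n\alpha_n^{-c}<\infty$ for all $c>0$. By Borel–Cantelli, a w.h.p. event a.s. holds eventually along a fast sequence. We repeatedly use Chebyshev's inequality in this form: a Poisson variable with mean at most $\Lambda$, where $\Lambda\ge c\alpha$, is w.h.p. within $\alpha^{-1/4}\Lambda$ of its mean.

Choose $c_0\in(0,1]$ so that w.h.p. $W_{k,r}([0,\alpha])\ge c_0\alpha$ for all $k,r$. This is possible by counting nodes with $w_r$ above a small constant. Throughout, put

$$t=t(\alpha)=(K-1)\log(c_0\alpha).$$

The *grid* is the fast sequence with $t(\alpha_n)=\sqrt n$. It satisfies $\alpha_{n+1}/\alpha_n=1+O(1/t)$. The *level* of a node is $\max\{0,\log(1/|w|)\}/t$. Define

$$\psi_k(u)=\int(1-e^{-u|w|})\rho_k(dw),\qquad F(s)=\max_k\psi_k(e^s),\qquad G(s)=\max_k\rho_k(|w|\ge e^{-s}).$$

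The function $F$ is positive, continuous and nondecreasing. By dominated convergence, $e^{-s}F(s)\to0$ as $s\to\infty$. Restricting the integral to $|w|\ge e^{-s}$ gives

$$G(s)\le F(s+\log u)/(1-e^{-u})\qquad(u>0).\tag{3}$$

If $G(s)\le e^{o(s)}$, then $\int_{|w|\le1}|w|^\gamma\rho_k(dw)<\infty$ for every $\gamma>0$. We will combine this with the implication

$$0\le p\le e^{-(1+\epsilon)t}\ \Longrightarrow\ p\le p^{\gamma}e^{-(1+\epsilon/2)t},\qquad\gamma=\frac{\epsilon}{2+2\epsilon}.\tag{4}$$

**Lemma 2.6.** *Let $s=s(\alpha)\ge0$ be deterministic, and put $s'=(K-1)\log(3\alpha e^{-s}F(s))$. Then w.h.p.*

$$N^\alpha\ge c\alpha^K,\qquad M^\alpha\ge(1-\alpha^{-1/4})\,\alpha F(t),\tag{5}$$

$$\tau^\alpha\le(1+\alpha^{-1/4})\,\alpha\,\big[(K-1)G(s)+F(s')+2\big].\tag{6}$$

*Proof.* For a small constant $v>0$, each mode w.h.p. has order $\alpha$ nodes with $w_1>v$. Tuples of these nodes are entries independently, each with probability at least $1-e^{-v^K}$. This gives the bound on $N^\alpha$.

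By marking, $M_k^\alpha$ is Poisson given the nodes of the other modes, with mean

$$\alpha\int\Big(1-\exp\Big(-\sum_rw_r\prod_{j\ne k}W_{j,r}([0,\alpha])\Big)\Big)\rho_k(dw).\tag{7}$$

This mean is w.h.p. at least $\alpha\psi_k(e^t)$, which proves (5).

Call a node *light* if $|w|<e^{-s}$. Let $V_k$ be the sum of $|w|$ over the light nodes of mode $k$. Since $e^x-1\le e(1-e^{-x})$ on $[0,1]$, Campbell's theorem gives $\mathbb E\exp(e^sV_k)\le\exp(e\alpha F(s))$. By Markov's inequality, w.h.p. $V_k\le3\alpha e^{-s}F(s)$.

To build a cover, first take all nodes of modes $2,\dots,K$ that are not light. Their number is Poisson with mean at most $(K-1)\alpha G(s)$. Then add each mode-1 node lying in an entry whose other nodes are all light. Given the other modes, their number is Poisson with mean at most $\alpha\psi_1(V_2\cdots V_K)$, which is w.h.p. at most $\alpha F(s')$. ∎

Taking $s=t/K$ in (6) and $u=t$ in (3), we obtain w.h.p.

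$$\tau^\alpha\le(1+O(\alpha^{-1/4}))\,\alpha\,\big[KF(t/K+g(t))+2\big],\tag{8}$$

where $g(t)=\log t+(K-1)|\log F(t/K)|+C$.

**Lemma 2.7.** *Suppose $F(s)=e^{o(s)}$. Suppose also that, along a fast sequence, $F(t)\to\infty$ and*

$$\limsup F(yt)/F(t)\le y^\beta\qquad\text{for every }y\in(0,1).\tag{9}$$

*Then a.s., along that sequence, $\limsup\tau^\alpha/M^\alpha\le a(\beta)$ and $\limsup\Delta^\alpha/M^\alpha\le b(\beta)$.*

*Proof.* All limits are along the sequence. By monotonicity, (9) remains true with $yt+o(t)$ in place of $yt$. Since $g(t)=o(t)$, the first claim follows from (5), (8) and $\tau^\alpha\le M^\alpha$.

For the second claim, fix a rational $\epsilon>0$. Call an entry *exceptional* if its levels sum to more than $1+\epsilon$. By Campbell's theorem and (4), the expected number of exceptional entries with all $|w^k|\le1$ is at most

$$\alpha^Ke^{-(1+\epsilon/2)t}\prod_k\int_{|w|\le1}|w|^\gamma\rho_k(dw)=O(\alpha^{1-\epsilon/2}).$$

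W.h.p. there are also only $O(\alpha)$ nodes with $|w|>1$. So w.h.p. every diagonal contains only $O(\alpha)=o(\alpha F(t))$ exceptional entries.

Next, by (3) and (9), a.s. for every rational $y\in(0,1)$ each mode has at most $(y^\beta+o(1))\alpha F(t)$ nodes of level at most $y$.

Suppose $0<q<\limsup\Delta^\alpha/M^\alpha$, so that $q<1$. By (5), infinitely often there is a diagonal of at least $q\alpha F(t)$ entries, none exceptional. Choose one of its entries uniformly and record its vector of levels. These laws live on $[0,1+\epsilon]^K$, so a subsequence converges weakly to the law of a vector $Z$. Distinct entries of a diagonal use distinct nodes, and therefore

$$\sum_kZ_k\le1+\epsilon,\qquad \Pr(Z_k\le y)\le y^\beta/q\quad(y\ge0).$$

Thus $q^{-1/\beta}Z_k$ stochastically dominates the law with distribution function $x^\beta$. We can then construct variables $X_k\le q^{-1/\beta}Z_k$ with that law, so $h(\beta)\le(1+\epsilon)q^{-1/\beta}$. Letting $\epsilon\to0$ gives $q\le b(\beta)$. ∎

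### 2.2 Proof of Theorem 2.1 and Corollary 2.1.1

Let $\kappa=\liminf\tau^\alpha/M^\alpha$. When $\kappa=0$ both conclusions hold, so we work on the event $\kappa>0$. The proof has three steps. The first shows that $F$ grows subexponentially, the second bounds the density in terms of $F$, and the third finds scales at which Lemma 2.7 applies.

**Step 1.** Fix an integer $L\ge1$. Since $e^{-s}F(s)\to0$, we can choose a constant $s$ for which $s'\le t-L-1$. By (6), eventually along the grid,

$$\tau^\alpha\le(1+o(1))\,\alpha\,[F(t-L-1)+C_L].\tag{10}$$

Compare this with (5), and use monotonicity between grid points. For all large $t$ we get

$$\tfrac{\kappa}{2}F(t)\le F(t-L)+C_L.$$

If $F$ is unbounded, then $F(t)\le(4/\kappa)F(t-L)$ for all large $t$. Iterating gives $\limsup t^{-1}\log F(t)\le L^{-1}\log(4/\kappa)$. As $L$ is arbitrary, $F(t)=e^{o(t)}$. This also holds when $F$ is bounded.

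**Step 2.** Eventually $M^\alpha\le2\tau^\alpha/\kappa$. Using (10) with $L=1$, and monotonicity again, we get $M^\alpha=O(\alpha F(t))$ for all large $\alpha$. Similarly, (5) gives $\liminf N^\alpha/\alpha^K>0$. Hence

$$\liminf_{\alpha\to\infty}F(t)^K\,d^\alpha>0.\tag{11}$$

**Step 3.** If $\liminf(\log\alpha)^{K\beta}d^\alpha=0$, then (11) shows that $F(t)/t^\beta$ is unbounded as $t\to\infty$. Maximizing it over longer and longer intervals starting at $1$, we find arbitrarily large $t$ with

$$F(s)\le(s/t)^\beta F(t)\qquad(1\le s\le t).$$

These values of $t$ are deterministic. Thin them so that the corresponding $\alpha$ form a fast sequence. Along it $F(t)\to\infty$ and (9) holds, so Lemma 2.7 gives both conclusions. ∎

**Proof of Corollary 2.1.1.** We have $a(\beta)<\kappa$ whenever $\beta>1+\log_K(1/\kappa)$, and $b(\beta)<1$ whenever $\beta>1/(K-1)$. Apply Theorem 2.1 to all rational $\beta$. ∎

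### 2.3 Proof of Theorem 2.2

We first count nodes and entries, and then show that large boxes of low level are never empty. This yields the lower bounds on covers and diagonals. Write $m_\alpha=\alpha G(t)$. All the counts are monotone in $\alpha$, and $m_{\alpha_{n+1}}/m_{\alpha_n}\to1$, so it is enough to work along the grid.

**Step 1.** Split the integral defining $F(t)$ at $w=e^{-(1+\epsilon)t}$ and apply (4). Together with (3), this gives

$$(1-e^{-t})G(t-\log t)\le F(t)\le G((1+\epsilon)t)+O(1).$$

Hence $F\sim G$. By Markov's inequality, w.h.p. the product of masses in (7) lies between $e^t$ and $e^{(1+\epsilon)t}$. It follows that $M_k^\alpha\sim m_\alpha$ a.s. for every $k$.

Given the nodes, $T([0,\alpha]^K)$ is Poisson with mean $\prod_kW_{k,1}([0,\alpha])$. By the strong law, this mean is a.s. asymptotic to a positive multiple of $\alpha^K$. Conditional Chebyshev bounds and (5) now give $N^\alpha\asymp\alpha^K$, which proves the claim about $d^\alpha$.

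Lemma 2.7 applies along the whole grid and gives the upper bounds on $\tau^\alpha$ and $\Delta^\alpha$. Also, a.s. for every $y\ge0$, each mode has $(y^\beta+o(1))m_\alpha$ nodes of level at most $y$. This follows for rational $y>0$ from Poisson concentration, and then for all $y$ by monotonicity.

**Step 2.** Fix rational $\epsilon,\eta>0$. We claim that w.h.p. the following holds:

> (∗) If $I_k$ is a set of at least $\eta m_\alpha$ nodes of mode $k$, for each $k$, and the maximal levels of $I_1,\dots,I_K$ sum to at most $1-\epsilon$, then $I_1\times\cdots\times I_K$ contains an entry.

W.h.p. there are at most $2Km_\alpha$ nodes of level at most one, and hence at most $2^{2Km_\alpha}$ such boxes. Given the nodes, each box has intensity at least

$$(\eta m_\alpha)^Ke^{-(1-\epsilon)t}\ge\eta^Km_\alpha G(t)^{K-1}e^{\epsilon t}.$$

This is of larger order than $m_\alpha$, so a union bound proves the claim.

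**Step 3.** Take minimum covers, and pass to any subsequence along which their parts in mode $k$ have sizes $(z_k+o(1))m_\alpha$. Suppose $\sum_kz_k^{1/\beta}<1$, and choose $y_k>z_k^{1/\beta}$ with $\sum_ky_k<1$. The uncovered nodes of level at most $y_k$ then form an empty box, contradicting (∗).

So $\sum_kz_k^{1/\beta}\ge1$. For $\beta\ge1$, concavity gives $\sum_kz_k\ge K^{1-\beta}$. For $\beta\le1$, superadditivity gives $\sum_kz_k\ge1$. Thus $\liminf\tau^\alpha/m_\alpha\ge a(\beta)$.

**Step 4.** Let $X$ attain $h=h(\beta)$, and fix a rational $\epsilon\in(0,1/2)$. Put

$$Z=(1-2\epsilon)X/h,\qquad q=((1-2\epsilon)/h)^\beta.$$

Then $\sum_kZ_k\le1-2\epsilon$ and $q\Pr(Z_k\le y)=\min\{q,y^\beta\}$.

Partition $[0,1]$ into finitely many intervals $J_j$ of length at most $\epsilon/K$. For each tuple $\mathbf j$, let $p_{\mathbf j}=\Pr(Z\in J_{j_1}\times\cdots\times J_{j_K})$. By the node counts in Step 1, we can give each tuple with $p_{\mathbf j}>0$ a box that has $(qp_{\mathbf j}-o(1))m_\alpha$ nodes in each mode $k$, with levels in $J_{j_k}$. Different boxes can be given disjoint nodes.

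The maximal levels in each box sum to at most $1-\epsilon$. A maximal diagonal in the box leaves an empty sub-box, so by (∗) it has $(qp_{\mathbf j}-o(1))m_\alpha$ entries. The union of these diagonals has size $(q-o(1))m_\alpha$. Letting $\epsilon\to0$ gives $\liminf\Delta^\alpha/m_\alpha\ge b(\beta)$. ∎

### 2.4 Proof of Theorem 2.3

**Part 1.** Independent copies use disjoint nodes, so $N^\alpha$, $M_k^\alpha$, $\tau^\alpha$ and $\Delta^\alpha$ add over the copies. We may therefore take $R=1$. Here $G(s)\sim s$, so Theorem 2.2 and (2) give the first two claims, and $M^\alpha\asymp\alpha\log\alpha$.

Since $\psi_k(u)=\log(1+u)$ and w.h.p. $W_{j,1}([0,\alpha])\le2\alpha$, formula (7) gives $M^\alpha\le\alpha(t+C)$ w.h.p. We will show that w.h.p.

$$\tau^\alpha>\alpha(t-A),\qquad A=5K+\log(3K).\tag{12}$$

Since $\alpha t$ changes by $O(\alpha)$ between grid points, these two bounds prove $M^\alpha-\tau^\alpha=O(\alpha)$ a.s.

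We have $G(s)\ge s-1$ for $s\ge0$. So w.h.p., for all integers $0\le s\le t$, each mode has at least $\alpha(s-2)$ nodes of weight at least $e^{-s}$. Number the nodes of each mode by decreasing weight. Then node $i$ has weight at least $e^{-3-i/\alpha}$ whenever $i\le\alpha(t-3)$. Condition on nodes with this property, and put $m=\lceil\alpha\rceil$.

Suppose a cover has $n_k$ nodes in mode $k$, with $\sum_kn_k\le\alpha(t-A)$. The first $m$ uncovered nodes form sets $I_k\subset\{1,\dots,n_k+m\}$ whose product is empty. Let $u_k(i)=e^{(n_k+m-i)/\alpha}\ge1$, and let $\bar u_k\ge1$ be its average over $I_k$. The intensity of this box is at least

$$e^{A-5K-t}\,m^K\prod_k\bar u_k\ \ge\ 3Km\prod_k\bar u_k\ \ge\ 3\sum_k\sum_{i\in I_k}u_k(i).$$

For fixed $(n_k)$, the union bound over boxes therefore factors over the modes. Each factor is at most

$$\frac1{m!}\Big(\sum_{j\ge0}e^{-3e^{j/\alpha}}\Big)^m\le\frac{(2me^{-3})^m}{m!}\le e^{-m}.$$

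There are at most $(\alpha t)^K$ choices of $(n_k)$, which proves (12).

**Part 2.** On the stated event $\kappa=1$, so $F(t)=e^{o(t)}$ and (11) holds. It suffices to prove $F(t)=O(t)$.

If $F(t)/t^2$ were unbounded, Step 3 of Section 2.2 would give $\kappa\le1/K$. So $F(t)=O(t^2)$, and $g(t)=O(\log t)$ in (8). We may assume $\delta\le1/2$. Combining the hypothesis with (5), (8) and monotonicity, we obtain for all large $t$

$$F(t)\le(1+Ct^{-\delta})\,K\,F(\phi(t))+C,\qquad\phi(t)=t/K+C\log t.$$

Hence $H(t)=1+F(t)/t$ satisfies $H(t)\le(1+C't^{-\delta})H(\phi(t))$ for $t\ge t_*$. Choose $t_*$ large enough that $t/K\le\phi(t)\le2t/3$ on this range.

Iterate until the argument falls into $[t_*/K,t_*]$. The arguments decrease geometrically, so the product of the factors $1+C't^{-\delta}$ is bounded uniformly in the starting point. Thus $H$ is bounded. ∎

### 2.5 Proof of Proposition 2.4

Put $U=\alpha^{K-1}$ and $\mu=\alpha U\sum_{r>U}\lambda_r\sim\alpha U/\log U$. The components with $r>U$ contain $\mu$ points in expectation. The expected number of pairs of these points that share a node is at most

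$$K\alpha(\alpha^2+\alpha)^{K-1}\sum_{r>U}\lambda_r^2=O(\alpha U/\log^4U).$$

Removing one point from each such pair leaves a diagonal, so $\mathbb E\Delta^\alpha\ge(1-o(1))\mu$.

In the other direction, (7) and Jensen's inequality give

$$\mathbb EM_k^\alpha\le\alpha\sum_r\log(1+\lambda_rU)\le\mu+O\Big(\frac{\alpha U\log\log U}{\log^2U}\Big).$$

Here the terms with $r\le\sqrt U$ are each $O(\log U)$, and we used $\lambda_r\le4/(r\log^2U)$ for $\sqrt U<r\le U$.

Both $\Delta^\alpha$ and $M_k^\alpha$ are sums of independent contributions from the components. Each contribution is at most the component's number of active nodes in mode $k$. By (7) and $\log(1+x)\le\min\{x,\sqrt x\}$, this number has second moment at most $(\alpha+\alpha^2)\lambda_rU$. So both variances are $O(\alpha^{K+1})$.

Chebyshev's inequality along the grid, and monotonicity, give $\Delta^\alpha\sim M_k^\alpha\sim\mu$ a.s. Finally, $N^\alpha\ge\Delta^\alpha$ and $\mathbb EN^\alpha=O(\alpha^K)$, so Markov's inequality along the grid gives $N^\alpha=\alpha^{K+o(1)}$ a.s. Dividing by $\prod_kM_k^\alpha=\alpha^{K^2+o(1)}$ finishes the proof. ∎
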